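# When Weak Labels Determine Strong Labels: The Exact Accuracy Cost of Weakness for Events of Unknown Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Presence or absence labels are easier to collect than segmentation masks. We determine how much of a mask they can reveal. An annotator labels an axis-parallel box in $\mathbb R^n$ as "present" if it contains at least a fraction $\gamma$ of an event. The event may be non-convex, disconnected and full of holes, and is only assumed to be in general position relative to the axes. We prove that the labels determine every such event exactly if and only if $\gamma\le 2^{-n}$, even when $\gamma$ is unknown. Above this threshold we characterize the smallest worst-case error of any labeling method. For images it is exactly $\min\{1,4\gamma-1\}$ times the area of the event. For smooth events in images and $\gamma\le 1/4$, we show that $O(\log(1/\varepsilon))$ weak labels give the true label of a point, outside a set of area $\varepsilon$.

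## 1 Introduction

Segmentation models are trained and evaluated on labels that say where an event is. Such labels are expensive, so annotators are often asked only whether the event is present in a given segment. Martinsson et al. (2025) model this with an annotator who notices an event when the segment covers a fraction $\gamma$ of it. For events that are intervals in time, they compute the accuracy of fixed-length segments (FIX). They compare it with an oracle (ORC) that is given the true boundaries, and call the gap the accuracy cost of weakness. They leave open how well the oracle can be imitated, and propose extending the theory to images and three-dimensional data.

In higher dimensions the question changes in kind, because an event has a shape and is no longer described by finitely many numbers. The shape cannot be probed directly, since a small box is labeled absent whether or not it lies inside the event. The annotator reveals only a single level set of the function that maps a box to the event volume inside it, and the level is unknown. It is therefore not clear that weak labels determine the mask at any cost.

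We show that they do, up to a sharp threshold in $\gamma$. Our contributions are:

- **A uniqueness theorem.** In every dimension, weak labels determine the event wherever a present box can have a vertex. For $\gamma\le2^{-n}$ they determine both the event and $\gamma$.
- **The exact accuracy cost of weakness.** We characterize the smallest worst-case error over all methods, for all $n$ and $\gamma$. It has a closed form for all $\gamma$ when $n\le2$, and near the threshold for every $n$.
- **A logarithmic annotation cost.** For smooth events in images, an adaptive method obtains point labels from logarithmically many weak labels, without knowing $\gamma$.

## 2 Problem Setting

### 2.1 The Assumed Events

An *event* is a nonempty compact set $E\subset\mathbb R^n$ that is the closure of its interior. Its volume is $|E|$. Examples are a sound with pauses ($n=1$), an object in an image or a spectrogram ($n=2$), and an organ in a scan ($n=3$). A *box* is a product of compact intervals.

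**Definition 1.** An event $E$ is in *general position* if:

- **(G1)** Every axis-parallel line meets $\partial E$ in finitely many points.
- **(G2)** For each axis $i$ and almost every box $B$ in the other $n-1$ coordinates, $x_i$ has at most countably many minimizers and maximizers on the part of $E$ that lies over $B$.

For $n\le2$, (G2) follows from (G1). Every polygon and every planar $C^2$ domain is thus in general position after almost every rotation. In any dimension, finite unions of strictly convex bodies are in general position.

So are polyhedra and domains with real-analytic boundary, after almost every linear change of coordinates. Indeed, (G2) then holds for every compact set. The part of $E$ over $B$ does not depend on the choice of the $i$th coordinate functional, and almost every linear functional has a unique minimizer on a compact set. Fubini's theorem gives the claim.

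### 2.2 The Assumed Annotator Model

We use the annotator of Martinsson et al. (2024; 2025), with boxes as query segments.

**Definition 2.** The *event fraction* of a box $Q$ is $h(E,Q)=|E\cap Q|/|E|$. An annotator with *presence criterion* $\gamma\in(0,1]$ labels $Q$ *present* if $h(E,Q)\ge\gamma$, and *absent* otherwise.

### 2.3 Label Error

A weak labeling method queries boxes and returns a mask $\hat E$. To isolate the loss caused by the labels themselves, we first allow it to see the labels of all boxes.

**Definition 3.** The *accuracy cost of weakness* is
$$R_n(\gamma)=\inf_{\text{methods}}\ \sup_E\ \frac{|\hat E\,\triangle\,E|}{|E|},$$
where $E$ ranges over events in general position.

ORC has error $0$, and returning the empty mask has error $1$.

## 3 The Label Accuracy of the Best Weak Labeling Method

Section 3.1 identifies a region on which the labels determine the event. Section 3.2 shows that, in the worst case, nothing more can be recovered. Section 3.3 treats multiple events.

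### 3.1 What the Labels Determine

Each point $p$ is the apex of $2^n$ closed orthants, one for each sign vector $\sigma$. Call an orthant present if it contains a present box with vertex $p$. Equivalently, it contains at least a fraction $\gamma$ of $E$.

**Definition 4.** The *visible region* is the open set
$$V=\bigcup_{\sigma\in\{\pm1\}^n}\operatorname{int}\{p:\text{the orthant of type }\sigma\text{ at }p\text{ is present}\}.$$

The visible region depends only on the labels.

**Theorem 1.** *Let $E$ and $E'$ be events in general position, annotated with criteria $\gamma$ and $\gamma'$. If every box gets the same label for both, then*
$$E\cap V=E'\cap V.$$
*If moreover $\gamma\le2^{-n}$, then $E=E'$ and $\gamma=\gamma'$.*

*Proof.* See Appendix A.1. On a box at the detection threshold, the sections of $E'$ and $E$ have the same ratio $\lambda$ on all faces. If the events disagree at a vertex of the box, $\lambda$ cannot be locally constant. We compute $\lambda$ from the place where a moving face first touches the event, and find that it is constant on an open set. ∎

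### 3.2 The Exact Accuracy Cost of Weakness

A *configuration* is a finite set of weighted points in $\mathbb R^n$, of total weight $1$, in which no two points share a coordinate. One of its points is *hidden* if each closed orthant at that point has weight less than $\gamma$. Let $W_n(\gamma)$ be the supremum, over configurations, of the total weight of the hidden points.

**Theorem 2.** *For all $n$ and $\gamma$,*
$$R_n(\gamma)=W_n(\gamma)\le\min\{1,(2^n\gamma-1)_+\}.$$
*The inequality is an equality for all $\gamma$ when $n\le 2$, and for $\gamma\le1/(2^n-1)$ in every dimension. Exact recovery of all events in general position is possible if and only if $\gamma\le2^{-n}$.*

*Proof.* See Appendix A.2. The upper bounds use the mask $E\cap V$. For the lower bound we rearrange the event near the hidden points without changing any label. ∎

The resulting costs are as follows.

| Data | No loss | Linear loss | Total loss |
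|---|---|---|---|
| Time, $n=1$ | $\gamma\le1/2$ | $2\gamma-1$ | $\gamma=1$ |
| Images, $n=2$ | $\gamma\le1/4$ | $4\gamma-1$ for $\gamma\le 1/2$ | $\gamma\ge1/2$ |
| Volumes, $n=3$ | $\gamma\le1/8$ | $8\gamma-1$ for $\gamma\le1/7$ | not computed |

### 3.3 Multiple Events

With several events, a box is present if it meets the criterion for at least one of them.

**Corollary 1.** *Consider scenes of finitely many events $E_i$ in general position, with connected interiors, pairwise disjoint bounding boxes, and individual criteria $\gamma_i\le2^{-n}$. Among such scenes, the labels determine the number of events, each $E_i$ and each $\gamma_i$.*

*Proof.* A present box that is minimal under inclusion lies in the bounding box of one $E_i$ and meets $\operatorname{int}E_i$. Conversely, any $p\in\operatorname{int}E_i$ lies in an axis-parallel slab $S$ that contains exactly a fraction $\gamma_i$ of $E_i$. The bounding box of $S\cap\operatorname{int}E_i$ is a minimal present box containing $p$.

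The union of all minimal present boxes therefore has one connected component per event, with the same bounding box as that event. Intersecting queries with this box gives the labels of $E_i$ alone, and Theorem 1 applies. ∎

## 4 The Annotation Cost of Recovering Strong Labels

### 4.1 Adaptive Queries

Call an event $E\subset(0,1)^2$ *smooth* if it is bounded by finitely many disjoint simple closed $C^2$ curves whose curvature is nonzero wherever the tangent is horizontal or vertical. By Sard's theorem for the tangent direction, the curvature condition holds after almost every rotation. Let $E^*$ be the set of points of $E$ at which some quadrant is present.

**Theorem 3.** *There is a deterministic method, independent of $E$ and $\gamma$, that takes $p\in[0,1]^2$ and $\varepsilon\in(0,1/2)$, asks $O(\log(1/\varepsilon))$ queries, and returns one bit. For every smooth $E$, every $\gamma$ and every $\varepsilon<\varepsilon_0(E,\gamma)$, the bit equals $\mathbf 1_{E^*}(p)$ for all $p$ outside a set of area $\varepsilon$. The constant in the number of queries is absolute.*

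*Proof.* See Appendix A.3. Second derivatives of the detection threshold measure a weighted sum of $\mathbf 1_E$ at two opposite corners of a box. Two suitable boxes let us eliminate the corner opposite to $p$. ∎

Since $E\cap V\subseteq E^*\subseteq E$, the method attains the optimal worst-case error $R_2(\gamma)$ as $\varepsilon\to0$. For $\gamma\le1/4$ we have $E^*=E$.

In that range, consider any procedure that adaptively requests the true labels of $N$ points, each drawn uniformly from a pixel of side $r$ of its choice. Take $\varepsilon=\delta r^2/N$, with $\delta$ small enough that $\varepsilon<\varepsilon_0$. By a union bound, the procedure can be run on
$$O\big(N\log(N/(r\delta))\big)$$
weak labels, with failure probability at most $\delta$. If labels are flipped independently with a fixed probability below $1/2$, majority votes handle this at the price of one more logarithmic factor.

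### 4.2 Fixed Queries

In every dimension, overlapping fixed boxes of several sizes suffice on compact families of shapes. The criterion need not be exactly constant.

**Corollary 2.** *Let $\gamma\le2^{-n}$. Let $\mathcal K$ be a family of events in $[0,1]^n$, in general position and with connected interiors, that is compact in the metric $|E\triangle E'|$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $E,E'\in\mathcal K$ receive the same labels on all boxes with vertices in $\delta\mathbb Z^n\cap[0,1]^n$, then $|E\triangle E'|<\varepsilon$. This holds even if each label is produced with its own criterion in $[\gamma-\delta,\gamma+\delta]$.*

*Proof.* Otherwise, letting $\delta\to0$ along a subsequence gives $E\ne E'$ in $\mathcal K$ such that no box has event fraction above $\gamma$ for one and below $\gamma$ for the other. If $h(E,Q)=\gamma$, the connected set $\operatorname{int}E$ meets $\partial Q$. Enlarging $Q$ slightly then gives $h(E,\cdot)>\gamma$, so $h(E',Q)\ge\gamma$. By symmetry the two events have identical labels, contradicting Theorem 1. ∎

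## 5 Related Work

### 5.1 Weak Labeling and Search

Martinsson et al. (2024) introduce an adaptive weak labeling method and evaluate it empirically. Martinsson et al. (2025) analyze FIX for intervals. Their accuracy is an average over the segments that overlap an event, so its values are not directly comparable with $R_n$.

Jedynak et al. (2012) and Mussmann and Liang (2018) use yes/no questions to find a location. Threshold group testing (Damaschke, 2006) has a similar response rule, but allows arbitrary subsets as tests. Berendsohn and Kozma (2020) use boxes as tests on finite point sets, where one defective point makes a test positive.

### 5.2 Geometric Tomography

Recovering a set from volumes of its pieces is the subject of geometric tomography (Gardner, 2006). Elekes, Keleti and Máthé (2011) observe real-valued intersection volumes with test sets.

The closest questions concern floating bodies, where one observes the half-spaces that cut off a fixed volume. Yaskin and Zhang (2015) prove uniqueness of planar convex bodies from two families of caps. Dann, Herscovici and Myroshnychenko (2026) prove rigidity results for convex polytopes. We know of no earlier uniqueness theorem for general shapes from one threshold on boxes.

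We borrow two ideas. Differentiating a constant-volume condition to compare sections is standard for floating bodies. Exchanging the even and odd vertices of a cube is the classical switching construction (Lorentz, 1949; Ryser, 1957), also used by Berendsohn and Kozma.

## 6 Discussion

### Implications for Practical Annotation

The criterion that permits exact recovery halves with each dimension. The value $\gamma=1/2$, the default of Martinsson et al., loses nothing in time. In images it allows two almost disjoint events with identical labels. Above the threshold, no budget or query strategy removes the worst-case error, and one needs a more sensitive annotator, other query shapes, or prior knowledge of the event.

### Implications for Model Evaluation

Suppose a predicted mask is scored by comparing the weak labels it implies with those of the annotator. For $\gamma\le2^{-n}$, the true event is the only mask in general position with a perfect score on all boxes. For images and $\gamma>1/2$, a mask disjoint from the truth can have a perfect score.

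### Generalization and Future Directions

General position cannot be dropped from the first statement of Theorem 1, as Appendix A.4 shows. We do not know whether it can be dropped when $\gamma\le2^{-n}$. We have not evaluated $W_n(\gamma)$ for $n\ge3$ and $\gamma>1/(2^n-1)$.

Theorem 3 is planar, has a large constant, and relies on a sharp criterion. Corollary 2 tolerates a varying criterion but gives no rate. Rates for such annotators remain open.

## 7 Conclusions

For events in general position, the accuracy cost of weakness is zero exactly when $\gamma\le2^{-n}$. Beyond that point it equals the largest mass that can be hidden from the vertices of present boxes. Below the threshold, strong labels for smooth events in images cost only a logarithmic factor in queries.

## A Appendix

Throughout, $\Phi(Q)=|E\cap Q|$ and $m=\gamma|E|$. Primes denote the corresponding quantities for $E'$.

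### A.1 Proof of Theorem 1

It suffices to prove $V\cap\operatorname{int}E\subseteq E'$. Taking closures and exchanging the events then gives $E\cap V=E'\cap V$.

The second statement follows from the first. If $\gamma\le2^{-n}$, the $2^n$ closed sets whose interiors appear in Definition 4 cover $\mathbb R^n$, so $V$ is dense and $E=E'$. Since $h(E,\cdot)$ takes every value in $[0,1]$, also $\gamma=\gamma'$.

Suppose that $p\in V\cap\operatorname{int}E$ and $p\notin E'$. After reflecting axes, the lower orthant is present at all points near $p$. Since $p\in\operatorname{int}E$, the lower orthant at $p$ contains event volume strictly greater than $m$. Fix an open ball $U\subset \operatorname{int}E\setminus E'$ around $p$.

If $n=1$, choose $a$ with $\Phi([a,p])=m$. Moving $p$ slightly to the left changes the label for $E$ but not for $E'$, a contradiction. Assume from now on that $n\ge2$.

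Describe $Q=\prod_i[a_i,b_i]$ by one outward coordinate $z_k$ for each face $k$, namely $b_i$ or $-a_i$. Let $\bar k$ be the face opposite to $k$. We call $x_1$ the height, index the top face by $0$, and call the faces on axes $2,\dots,n$ side faces.

By (G1) and Fubini's theorem, $\partial E$ is null in every axis-parallel flat of positive dimension. Dominated convergence gives the following.

- $\Phi$ is $C^1$. Its derivative $L_k=\partial\Phi/\partial z_k$ is the $(n-1)$-volume of $E$ on face $k$.
- $L_k$ does not depend on $z_{\bar k}$, and is positive exactly when face $k$ meets $\operatorname{int}E$.
- For $n\ge3$ and $l\ne k$, the derivative $L_{kl}=\partial L_k/\partial z_l$ is continuous and symmetric in $k,l$. It is the $(n-2)$-volume of $E$ on the intersection of the two faces.

Call $Q$ *critical* if $\Phi(Q)=m$ and its upper vertex lies in $U$. Since $L_0>0$ there, critical boxes form a $C^1$ hypersurface. Each is present and is a limit of absent boxes, so $\Phi'=m'$ on this hypersurface. The two gradients are therefore parallel:
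$$L'_k=\lambda L_k\quad\text{for every face }k\text{ of a critical box},\tag{1}$$
where $\lambda=L_0'/L_0\ge0$ is continuous.

**1. Choosing a family of critical boxes.**

Take $T$ so large that both events lie in $(-T,T)^n$. Start with the box with vertices $(-T,\dots,-T)$ and $p$, and increase $a_2$ until the box is critical. All its upper faces meet $\operatorname{int}E$.

Suppose a lower side face $k$ has $L_k=0$. Slide it inward as far as possible while keeping $\Phi=m$. The removed slab misses $\operatorname{int}E$, so faces that met $\operatorname{int}E$ still do. There are positions arbitrarily little further inward at which $L_k>0$. Move to one of them and raise the top slightly to restore $\Phi=m$.

After treating each lower side face, we have a critical box with $a_1=-T$ and $L_k>0$ on all side faces. The implicit function theorem gives an open set $\mathcal B$ of $(n-1)$-dimensional boxes and a $C^1$ function $\beta$ such that every
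$$Q(B)=[-T,\beta(B)]\times B,\qquad B\in\mathcal B,$$
has these properties. Write $\lambda(B)$ for $\lambda(Q(B))$, and identify the side faces with the faces of $B$.

**2. Showing that $\lambda$ is not constant on any nonempty open subset of $\mathcal B$.**

Suppose $\lambda$ is constant near $B$, and let $k$ be the upper face on axis $2$. Since $L_{\bar k}>0$, every box near $Q(B)$ with $a_1=-T$ can be made critical by adjusting $z_{\bar k}$ slightly. This changes neither $L_k$ nor $L'_k$. Hence $L'_k=\lambda L_k$ on all these boxes, critical or not.

If $\lambda=0$, moving face $k$ of $Q(B)$ slightly inward keeps $\Phi'=m'$ and makes $\Phi<m$. The labels then differ.

If $\lambda>0$, take the mixed difference of $L'_k=\lambda L_k$ over small changes of $b_1,b_3,\dots,b_n$. This gives $|E'\cap S|=\lambda|E\cap S|$ for a small $(n-1)$-dimensional box $S\subset U$. The left side is zero and the right side is positive.

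Both cases are impossible. In particular, we may shrink $\mathcal B$ so that $\lambda>0$ on it. The remaining steps produce an open set on which $\lambda$ is constant.

**3. Computing $\lambda$ at first contact.**

Put
$$A(s,B)=|E\cap((-\infty,s]\times B)|,\qquad \varphi(B)=\inf\{s:A(s,B)>0\}.$$
For $s$ slightly above $\varphi(B)$ there is a critical box $[s,\beta_s]\times B$, and $\beta_s\downarrow\beta(B)$ as $s\downarrow\varphi(B)$. Both $\Phi$ and $\Phi'$ are constant on critical boxes. So $A(s,B)$ and $A'(s,B)$ equal the volumes of $E$ and $E'$ in $[\beta(B),\beta_s]\times B$, and
$$\lambda(B)=\lim_{s\downarrow\varphi(B)}\frac{A'(s,B)}{A(s,B)}.\tag{2}$$
Since $0<\lambda<\infty$, it follows that $\varphi'=\varphi$ on $\mathcal B$.

**4. Locating the contact points.**

Let $K(B)$ be the set of lowest points of $E\cap(\mathbb R\times B)$. Because $E$ is the closure of its interior, their height lies between $\varphi(B^+)$ and $\varphi(B)$ whenever $B\subset\operatorname{int}B^+$. It therefore equals $\varphi(B)$ at every continuity point of $\varphi$. The same holds for $K'(B)$.

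The function $\varphi$ is bounded and monotone in each coordinate, hence continuous almost everywhere. Call $B$ *good* if $\varphi$ is continuous at $B$ and both $K(B)$ and $K'(B)$ are countable. By (G2), almost every $B$ is good.

Suppose that for some good $B$, no point of $K(B)$ lies over face $k$. By compactness there is $s_0>\varphi(B)$ such that $E$ has no point of height at most $s_0$ over a neighborhood of that face. Shrink $\mathcal B$ to a small product of open intervals around $B$. Then $\varphi<s_0$ on $\mathcal B$, and $A(s,\cdot)$ is independent of $z_k$ for $s\le s_0$. So is $\varphi$. We call $k$ *free* for $E$.

Otherwise $K(B)$ has a point over face $k$ for every good $B$, and we call $k$ *active* for $E$. Both properties survive shrinking. After finitely many steps, $\mathcal B$ is a product of open intervals and every side face is free or active for each event.

Let $k$ be active. On almost every line in the direction $z_k$, almost every box is good. We claim that $\varphi$ is strictly monotone on each such line. If it were constant on a segment, choose a good $B$ inside the segment. Uncountably many smaller good boxes on the segment would each have a point of $E$ at height $\varphi(B)$ over their own face $k$. These points are distinct and belong to $K(B)$, a contradiction.

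This has three consequences.

- Whether a face is free or active is determined by $\varphi$, and so is the same for both events.
- By (2), $\lambda$ is independent of the coordinates of the free faces.
- Opposite faces are not both active. If $k$ is active and $B$ is good, then $\varphi(B)$ is the lowest height of $E$ over face $k$, which does not depend on $z_{\bar k}$.

Two cases remain.

**5. The case where both faces on some side axis are free.**

For $n=2$, $\lambda$ is then constant. For $n\ge3$, put
$$u_k=\frac1{L_k}\frac{\partial\lambda}{\partial z_k},\qquad r_{kl}=\frac{L'_{kl}-\lambda L_{kl}}{L_kL_l}.$$
Note that $r_{kl}=r_{lk}$ and $r_{k\bar k}=0$. For distinct side faces $k,l$, differentiate $\lambda=L'_l/L_l$ along the family $Q(B)$, using $\partial\beta/\partial z_k=-L_k/L_0$. The derivative exists, and
$$u_k=r_{kl}-r_{0l}.$$
Taking $l=\bar k$ gives $u_k=-r_{0\bar k}$. For $k$ and $l$ on different axes we therefore have $u_k-u_{\bar l}=r_{kl}=u_l-u_{\bar k}$, that is,
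$$u_k+u_{\bar k}=u_l+u_{\bar l}.$$
This common sum is zero, because one axis has two free faces. Every side axis has at least one free face, so all $u_k$ vanish. Thus $\lambda$ is constant, contradicting Step 2.

**6. The case where every side axis has exactly one active face.**

The active faces meet at a vertex $y(B)$ of $B$, which ranges over an open set $Y\subset\mathbb R^{n-1}$. We can write $\varphi(B)=g(y(B))$, with $g$ monotone in each coordinate. The continuity points of $g$ form a dense $G_\delta$ set of full measure.

For almost every $B$,
$$K(B)=K'(B)=\{(g(y(B)),\,y(B))\}.\tag{3}$$
Indeed, if a contact point did not lie over an active face, moving that face slightly inward to another good box would leave $\varphi$ unchanged. This contradicts strict monotonicity.

Since the events are closed, (3) implies that $(g(y),y)\in E\cap E'$ at every continuity point $y$. By Step 4 it is the lowest point of both events over $y$.

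For each such $y$, (G1) gives a rational $q>g(y)$ such that the segment $(g(y),q)\times\{y\}$ avoids both boundaries. For each event, the segment is inside it or disjoint from it. By Baire's theorem, one value of $q$ and one choice of these alternatives occur on a dense subset of a nonempty open set $Y_0\subset Y$. Shrink $Y_0$ around a point of that subset so that $g<q$ on $Y_0$.

These segments cannot be disjoint from $E$. If they were, $E$ would have points but no interior points in the open set $(-\infty,q)\times Y_0$. The same holds for $E'$, so the segments lie in both events. By closedness, over every continuity point $y\in Y_0$ both events meet $(-\infty,q)$ in exactly $[g(y),q)$. Thus $E$ and $E'$ agree almost everywhere in $(-\infty,q)\times Y_0$.

Take $B$ satisfying (3) with $y(B)\in Y_0$. For $s$ close to $\varphi(B)$, compactness places the parts of both events in $(-\infty,s]\times B$ inside this region. Then $A(s,B)=A'(s,B)$, and (2) gives $\lambda(B)=1$. By continuity, $\lambda=1$ on the open set where $y(B)\in Y_0$. This contradicts Step 2 and completes the proof. ∎

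### A.2 Proof of Theorem 2

**1. The upper bounds.**

By Theorem 1, $\hat E=E\cap V$ is a function of the labels. Its error is $w=|E\setminus V|/|E|$.

At a point $p\notin V$, every orthant contains at most a fraction $\gamma$ of $E$. Let $F$ be the distribution function of $x_1$ under the uniform measure on $E$. Summing over the orthants on either side of $x_1=p_1$ gives
$$1-2^{n-1}\gamma\le F(p_1)\le2^{n-1}\gamma.$$
Since $F$ is continuous, $F(x_1)$ is uniform on $[0,1]$. Hence $w\le\min\{1,(2^n\gamma-1)_+\}$.

Next we show $w\le W_n(\gamma)$, for which we may assume $\gamma>2^{-n}$. Draw $N$ independent uniform points from $E$, each with weight $(1-\delta)/N$. Add $2^n$ distant points, one in each orthant direction, each with weight $\delta2^{-n}$. By the Glivenko–Cantelli theorem for orthants, for large $N$ every orthant at a sample point outside $V$ has weight at most
$$(1-\delta)\gamma+\delta2^{-n}+o(1)<\gamma.$$
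These points are hidden, and their total weight tends to $(1-\delta)w$. Letting $\delta\to0$ gives $R_n\le W_n$.

**2. Showing that $R_n\ge W_n$.**

Take a configuration with points $p_i$ and hidden weight $w$. Choose $\rho$ so small that the cubes $C_i=p_i+[-2\rho,2\rho]^n$ have pairwise disjoint projections on every axis.

In $C_i$, place equal balls of radius less than $\rho/2$ at the points $p_i+\rho\sigma$ with $\prod_j\sigma_j=1$. Make their total volume proportional to the weight of $p_i$, and let $E$ be the union of all the balls. Define $E'$ in the same way, but use $\prod_j\sigma_j=-1$ at hidden points. Both events are in general position, $|E|=|E'|$, and $|E\triangle E'|=2w|E|$.

A box with a vertex in a hidden cube $C_i$ meets only cubes whose centers lie in one closed orthant at $p_i$. It is absent for both events.

Now let $Q$ have no vertex in a hidden cube. For each hidden $C_i$ there is an axis on which the side of $Q$ either contains or misses the projection of $C_i$. Reflection of that axis about $p_i$ preserves $Q\cap C_i$ and exchanges $E\cap C_i$ with $E'\cap C_i$. Hence $\Phi(Q)=\Phi'(Q)$.

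All labels therefore agree. By the triangle inequality, any mask has error at least $w$ on one of the two events.

**3. Configurations that attain the bound.**

Suppose $2^{-n}<\gamma_0<\gamma$ and $\gamma_0\le1/(2^n-1)$. Put $w=2^n\gamma_0-1$, so that $w\le\gamma_0$. Place $N$ points of weight $w/N$ on the main diagonal. Add one distant point in each orthant direction, with weight $\gamma_0-w$ in the two diagonal directions and $\gamma_0$ in the others.

The total weight is $2^n\gamma_0-w=1$. Every orthant at one of the $N$ points has weight at most $\gamma_0+w/N$, so these points are hidden for large $N$. Thus $W_n(\gamma)>0$ whenever $\gamma>2^{-n}$. Letting $\gamma_0\uparrow\gamma$ gives equality for $\gamma\le1/(2^n-1)$, which for $n=1$ covers every $\gamma$.

For $n=2$, take $\gamma_0\in(1/4,1/2]$ with $\gamma_0<\gamma$, and put $w=4\gamma_0-1$. At the point $(t,1-t)$ of the diamond $|x|+|y|=1$, the four quadrants contain the fractions $0$, $t/2$, $(1-t)/2$ and $1/2$ of its perimeter. The other sides are symmetric.

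Sample $N$ uniform points on the diamond, each with weight $w/N$. Add a distant point of weight $(1-w)/4$ in each quadrant direction. Every quadrant at a sample point has weight at most
$$w/2+(1-w)/4+o(1)=\gamma_0+o(1).$$
Hence $W_2(\gamma)\ge\min\{1,4\gamma-1\}$. For $\gamma>1/2$ we may take $w=1$, and the events of Step 2 are then disjoint. ∎

### A.3 Proof of Theorem 3

We test whether $p=(b,d)$ lies in $E$ and has a present lower-left quadrant. The method runs this test in all four orientations and returns $1$ if any of them does.

Write boxes as $[a,b]\times[c,d]$, and let $L_a,L_b,L_c,L_d$ be the lengths of $E$ on their edges. Let $\alpha(b,c,d)$ be the largest $a\in[0,b]$ for which the box is present. Bisection finds $\alpha$ to accuracy $\tau$ with $O(\log(1/\tau))$ queries. With subscripts on $\alpha$ denoting derivatives, define
$$t=-\frac{\alpha_b\alpha_d}{\alpha_c},\qquad \kappa=\frac1{\alpha_d}\Big(\alpha_{bd}-\frac{\alpha_b}{\alpha_c}\alpha_{cd}\Big).$$

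We use the scales $\eta_1,\eta_2,\eta_3,\theta_1,\theta_2,\tau$. Here $\eta_1=\varepsilon^2$, and each later scale is the $D$th power of the one before, for a large absolute constant $D$. Implied constants in the geometric estimates depend on $E$ and $\gamma$, and $\varepsilon$ is small in terms of them.

**The test.**

- **(T1)** If $[0,b]\times[0,d]$ is absent, return $0$. Otherwise let $c_0$ be the largest $c$ for which $[0,b]\times[c,d]$ is present, and find $\tilde c\in[c_0-\tau,c_0]$ by bisection.
- **(T2)** If $[0,b-\theta_1]\times[\tilde c,d]$ or $[0,b]\times[\tilde c,d-\theta_1]$ is present, return $0$.
- **(T3)** For $i=1,2$, put $c_i=\tilde c-\theta_i$. Estimate the values $t_i,\kappa_i$ of $t,\kappa$ at $(b,c_i,d)$ by finite differences of step $\tau^{1/3}$, using values of $\alpha$ of accuracy $\tau$. Return $1$ exactly when the resulting estimate of
$$J=\frac{t_2\kappa_1-t_1\kappa_2}{t_2-t_1}$$
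is defined and exceeds $1/2$.

The test uses $O(\log(1/\varepsilon))$ queries. An answer in (T1) is correct, so assume the quadrant is present.

**1. Geometric preliminaries.**

Only finitely many axis-parallel lines are tangent to $\partial E$. Call a point *$\rho$-clear* if it is at distance at least $\rho$ from these lines and from $\partial E$. For small $\rho$ the following hold.

- **(F1)** The points of $[0,1]^2$ that are not $\rho$-clear have area $O(\rho)$. A vertical strip of width $\rho$ contains length $O(\sqrt\rho)$ of $\partial E$.
- **(F2)** On an axis-parallel line at distance at least $\rho$ from the parallel tangent lines, the crossings with $\partial E$ are at least $\rho$ apart. They are $C^2$ functions of the position of the line, with first derivatives $O(\rho^{-1})$ and second derivatives $O(\rho^{-2})$.
- **(F3)** Suppose a box in $[0,1]^2$ with $\Phi=m$ has $\rho$-clear corners. On the boxes whose coordinates are within $\rho/4$ of it, $\Phi$ is $C^3$ with derivatives $O(\rho^{-2})$. Each of $L_a,L_b,L_c,L_d$ is either identically zero there or at least $\rho/2$.

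(F1) and the derivative bounds follow from the nonzero curvature at the tangencies. Two nearby crossings lie on a short arc, which by Rolle's theorem contains a tangency. This gives the separation in (F2). For (F3), each edge length is a signed sum of crossing positions and corner coordinates, and each component of $E$ on an edge joins two crossings or contains a corner.

**2. Discarding exceptional points.**

Let $Q_0=[0,b]\times[c_0,d]$, so that $\Phi(Q_0)=m$. Discard the points $p$ that are not $\eta_1$-clear. Then $L_d(Q_0)$ vanishes near $p$ or is at least $\eta_1/2$. In the first case $p\notin E$, and (T2) correctly returns $0$. Assume the second.

Area gained at the top or right of $Q_0$ must be lost at the bottom, whose width is at most $1$. Therefore
$$c_0(b,d'')-c_0(b,d')\ge\int_{d'}^{d''}L_d(Q_0),\qquad c_0(b'',d)-c_0(b',d)\ge\int_{b'}^{b''}L_b(Q_0)\tag{4}$$
for $d'<d''$ and $b'<b''$, where $Q_0$ varies with the integration variable. So for fixed $b$ and any Borel set $Z$, the values of $d$ with $L_d\ge\eta$ and $c_0\in Z$ have measure at most $|Z|/\eta$. The same holds with $b$ and $d$ exchanged.

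By (F1), after discarding area $O(\eta_2/\eta_1)$ the corner $(b,c_0)$ is $\eta_2$-clear. Then all corners of $Q_0$ are, and (F3) applies. If $L_b$ vanishes near $Q_0$, then $p\notin E$ and (T2) is again correct.

Otherwise $L_b,L_d\ge\eta_2/2$ near $Q_0$, and also $L_c\ge\eta_2/2$ by the maximality of $c_0$. Both boxes in (T2) have $\Phi\le m+\tau-\theta_1\eta_2/2<m$, so the test reaches (T3).

Let $g(y)$ be the leftmost abscissa of $E$ at height $y$. By (F1), for any $x$ the set of $y$ with $|g(y)-x|<\eta_3$ has measure $O(\sqrt{\eta_3})$. Apply the second inequality in (4) for each fixed $d$. After discarding area $O(\sqrt{\eta_3}/\eta_2)$, the numbers $g(c_0)$ and $g(d)$ are at least $\eta_3$ from each other and from the abscissae of all vertical tangents.

The total discarded area is $O(\varepsilon^2)\le\varepsilon/4$. We show that (T3) is correct at all remaining points.

**3. The two measuring boxes.**

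Let $\varphi=\min_{[c_0,d]}g$. Exactly one of the following holds:

- (i) $\varphi=g(c_0)$;
- (ii) $\varphi=g(d)$;
- (iii) the minimum is attained at a vertical tangency strictly between these heights.

Put $a_i=\alpha(b,c_i,d)$ and $Q_i=[a_i,b]\times[c_i,d]$. We claim that
$$\theta_i\eta_2/4\le a_i-\varphi\le\theta_i^{1/3}.\tag{5}$$

Near the heights $c_0$ and $d$, (F2) shows that $g$ has slope $O(1/\eta_2)$, and that the next crossing is at least $\eta_2/2$ to its right. Therefore
$$\Phi([\varphi,b]\times[c_i,d])\ge m+\theta_i\big(\eta_2/2-O(\theta_i/\eta_2)\big)\ge m+\theta_i\eta_2/4.$$
Moving the left edge by $s$ removes area at most $s$, which gives the lower bound.

For $s\le\eta_3$, the area of $E$ in $[\varphi,\varphi+s]\times[c_0,d]$ is at least a constant times $\eta_2s^2$. In cases (i) and (ii) this follows from the slope bound. In case (iii), $E$ contains a disk of fixed radius touching the contact point, and $d-c_0\ge m$. On the other hand, the area of $E$ in $[\varphi,a_i]\times[c_0,d]$ is at most $c_0-c_i\le2\theta_i$. Taking $s=\theta_i^{1/3}$ gives the upper bound.

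We now locate the left corners of $Q_i$.

- In case (i), $g$ has no critical point within $2\theta_i$ of $c_0$, since its values there stay away from the vertical tangents. It is increasing there, since $\varphi$ is the minimum on $[c_0,d]$. By (5), the lower-left corner lies to the right of the graph of $g$ by an amount in $[\theta_i\eta_2/4,\,2\theta_i^{1/3}]$. It is therefore in $E$.
- In case (ii), (5) gives the same conclusion for the upper-left corner.
- Every other left corner, in all three cases, lies at least $\eta_3/2$ to the left of the graph. It is outside $E$.

Also, $a_i$ is at least $\theta_i\eta_2/4$ from every vertical tangent. With the slope bound, this shows that all corners of $Q_i$ are $\theta_i^2$-clear. On $Q_i$ we obtain
$$\theta_i^2/2\le L_a\le O(\theta_i^{1/6}),\qquad \eta_2/4\le L_b,L_c,L_d\le1.\tag{6}$$
The lower bound on $L_a$ follows from (F3) and the maximality of $a_i$. The upper bound follows from (F1) and (5), because the left edge meets $E$ at a height $y\ge c_0$ only if $g(y)\in[\varphi,a_i]$. The other edges lose at most $2\theta_i^{1/3}$ when the left edge moves from $0$ to $a_i$.

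**4. Reading off the label.**

Implicit differentiation of $\Phi=m$ near $Q_i$ gives
$$\alpha_b=L_b/L_a,\qquad\alpha_c=-L_c/L_a,\qquad\alpha_d=L_d/L_a.$$
The operator $\partial_b+(L_b/L_c)\partial_c$ annihilates $\alpha$, and applying it to $\log\alpha_d$ gives $\kappa$. Since $\partial L_d/\partial b=\mathbf 1_E(b,d)$ and $\partial L_a/\partial c=-\mathbf 1_E(a,c)$, we obtain
$$t_i=\frac{L_bL_d}{L_aL_c},\qquad \kappa_i=\frac{\mathbf 1_E(p)+t_i\,\mathbf 1_E(a_i,c_i)}{\ell_i},\qquad\text{where }\ell_i=L_d(Q_i).$$
By (6), $t_1\le\theta_1^{-3}$ and $t_2\ge\theta_2^{-1/7}$. For large $D$ this gives $t_1/t_2\le\theta_1$.

In case (i), both lower-left corners lie in $E$. Both upper-left corners lie to the left of $g(d)$, so $\ell_1=\ell_2$. Hence $J=\mathbf 1_E(p)/\ell_1$.

In cases (ii) and (iii), both lower-left corners lie outside $E$. Hence
$$J=\mathbf 1_E(p)\,\frac{t_2/\ell_1-t_1/\ell_2}{t_2-t_1}=\mathbf 1_E(p)\big(1/\ell_1+O(\theta_1/\eta_2)\big).$$
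In every case, $J=0$ if $p\notin E$ and $J\ge3/4$ if $p\in E$.

It remains to bound the estimation error. By (F3), (6) and the implicit function theorem, $\alpha$ is $C^3$ within distance $\theta_2^{C}$ of $(b,c_i,d)$, with derivatives at most $\theta_2^{-C}$. Here $C$ is an absolute constant, independent of $D$. The finite differences therefore have error $O(\tau^{1/3}\theta_2^{-C})$. The denominators $|\alpha_c|$, $\alpha_d$ and $t_2-t_1$ are at least $\theta_2$. So the error in $J$ is at most $\tau^{1/3}\theta_2^{-C'}$, with $C'$ also independent of $D$. For $D>3C'+3$ this is less than $1/4$, and (T3) is correct. ∎

### A.4 An Example Outside General Position

Let
$$E=\Big([-1,0]\times\big([-3,-2]\cup[2,3]\big)\Big)\cup\Big\{(x,y):\tfrac23\le x\le1,\ |y|\le\tfrac3{4x^2}\Big\}.$$
Its three pieces have areas $1$, $1$ and $3/4$. Take $\gamma=9/11$, so that $m=9/4$.

Clip each query to $[-1,1]\times[-3,3]$ and write it as $[-a,b]\times[-c,d]$. A present box misses area at most $1/2$, so it meets all three pieces. For a box that meets all three,
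$$\Phi=a(c+d-4)+\frac94-\frac3{2b}.$$
Thus every present box satisfies
$$a,b>0\quad\text{and}\quad ab(c+d-4)\ge3/2.$$
Conversely, these inequalities force $a,b\ge3/4$ and $c,d\ge5/2$, so the formula applies and the box is present.

The condition is symmetric in $a$ and $b$. Hence $E$ and its mirror image in the vertical axis have identical labels, although they differ at the visible points near $(-1,3)$.
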